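# Selecting among predicted prices without a prior: revenue guarantees for log-concave offer values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller must select one of several offers from noisy estimates of their values. The best selection rule depends on the distribution of the values, which the seller may not know. Suppose the values are i.i.d. with an unknown log-concave density, and the errors are normal with arbitrary known variances. We give one randomized rule, using only the data of the current auction, whose expected first-price revenue loss is within a universal constant factor of the loss of the Bayes-optimal rule. Its revenue also falls short of Bayes-optimal revenue by at most $O(\log\log n)$ standard deviations of the value distribution, where $n$ is the number of offers. The constant-factor guarantee is impossible for unrestricted value distributions. Subtracting a multiple of the standard error does not achieve it either, even with the best multiple.

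*Keywords:* Auction, Selection bias, Prior independence, Empirical Bayes, Regret

## 1. Introduction

An advertiser who pays per click makes an offer whose value the publisher has to estimate. Some of these estimates are much less accurate than others. Bax, Kuratti, McAfee and Romero (2012) showed that with three or more offers the publisher should not simply take the largest estimate. Subtracting a small multiple of each standard error raises revenue.

Their correction has a coefficient that must be tuned to the market. In their simulations, part of the attainable revenue is lost even after tuning. They ask whether there are methods that select the best offer directly.

Some loss is unavoidable, because the estimates are noisy. The least possible loss is that of the Bayes rule, which knows the distribution of offer values and selects the largest posterior mean. So the question is how close a seller can come to the Bayes rule without knowing that distribution.

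Estimating the distribution from the offers is not a routine solution. A single winner comes from the extreme upper tail, where there are few observations however large the auction is. Those observations also have different noise levels.

This paper answers the question, up to a constant factor, for log-concave value densities and normal errors. One rule has loss at most a constant times the Bayes loss, for every number of offers and every list of error variances. Log-concave densities include the normal, uniform, exponential and logistic densities. The constants are large, and we make no attempt to optimize them.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 defines the rules. Section 5 shows two limits, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Related work

The model is that of Section 3 of Bax et al. (2012). Their theorem gives the sign of a derivative at zero correction. It does not compare any rule with the optimum.

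The closest later work is by Azizzadenesheli et al. (2023). They show that standard-error corrections can earn only an $O(1/\log n)$ fraction of Bayes-optimal revenue for exponential values. They propose discarding the noisiest offers, an idea we also use, and they obtain a constant fraction of the maximal revenue under small-noise conditions. Their distribution classes are wider than ours. Our results need no condition on the noise levels. They also bound the revenue *lost*, so they remain informative when the Bayes rule is nearly perfect.

Mahdian et al. (2022) allow general noise and adversarial values. They approximate the best *worst-case* regret within a constant factor. Our guarantee is against the optimum for each value distribution separately.

Another related area is empirical Bayes estimation, which began with Robbins (1956). Smith and Winkler (2006) and Efron (2011) explain how posterior means remove selection bias. Gu and Koenker (2023) and Coey and Hung (2022) study the selection of a fraction of a large population. Here there is one winner, and the bounds hold at every sample size.

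Our rule combines Tweedie's formula (see Efron, 2011) with a mean-excess statistic like that of Hill (1975). Adding artificial noise to measurements is familiar from Cook and Stefanski (1994). Bounding a maximum by a threshold plus expected excesses is standard in prophet inequalities (Samuel-Cahn, 1984).

## 3. Theory of selection without a prior

There are $n\ge2$ offers. Their values $\mu_1,\dots,\mu_n$ are i.i.d. with a log-concave density, mean $\bar\mu$ and standard deviation $\tau$. The seller sees $X_j=\mu_j+\varepsilon_j$. The errors $\varepsilon_j$ are centered normal variables, independent of each other and of the values. Their standard deviations $0\le\sigma_1\le\dots\le\sigma_n$ are known. Write $v_j=\sigma_j^2$.

The auction is first-price, so the revenue of a rule is the expected value of the offer it selects. The maximal revenue and the Bayes-optimal revenue are
$$r^*=E\max_j\mu_j,\qquad r_B=E\max_jE[\mu_j\mid X_j].$$
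A rule with revenue $r$ has *loss* $r^*-r$. A rule is *prior-free* if it uses only the $X_j$, the $\sigma_j$ and its own randomization.

**Theorem 3.1.** *There are a universal constant $C$ and a prior-free rule whose revenue $\hat r$ satisfies the following, for all $n\ge2$, all $\sigma_1,\dots,\sigma_n$ and every log-concave value density:*

*(a)* $\quad r^*-\hat r\le C\,(r^*-r_B)$;

*(b)* $\quad r_B-\hat r\le C\tau\log\!\big(2+(r_B-\bar\mu)/\tau\big)$.

By (a), if the Bayes rule earns a fraction $1-\delta$ of the maximal revenue, then this rule earns at least $1-C\delta$ of it. By (b), if the Bayes rule gains $\Gamma$ standard deviations over a random choice, then this rule gains at least $\Gamma-C\log(2+\Gamma)$. Log-concave tails give $\Gamma=O(\log n)$, so the shortfall is $O(\tau\log\log n)$.

The main component of the rule, which we call the pool rule, has a guarantee of its own.

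**Theorem 3.2.** *If the values are log-concave and nonnegative, the pool rule earns at least $c\,r_B$ for a universal $c>0$, for all $n$ and all $\sigma_1,\dots,\sigma_n$. Its share of $r_B$ tends to one, uniformly, as $r_B/\bar\mu\to\infty$.*

The proofs are in Appendix A. The following example shows the idea informally. Suppose the seller can use a few exact estimates, or $m$ estimates with error variance $v$. For standard exponential values and $v$ well below $2\log m$, the largest noisy estimate is worth about $\log m-v/2$. For uniform values on $[0,1]$ and very large $m$, it is worth about $1-\sqrt{v/(2\log m)}$. The right trade between quantity and accuracy differs greatly in the two cases.

In both cases, an estimate $x$ is worth $x+vf'(x)/f(x)$, where $f$ is the density of the estimates. In the tail, $-f'/f$ is close to the reciprocal of the mean excess over $x$, which the seller can estimate. A large $v$ magnifies the estimation error, so more observations are needed. But when $v$ is large, one can go down many ranks with little decline in posterior mean. This supplies the observations.

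## 4. The selection rules

To *degrade* $X_j$ to variance $v\ge v_j$ is to add fresh independent $\mathcal N(0,v-v_j)$ noise to it. Estimates degraded to a common variance are i.i.d.

### 4.1. The pool rule

Even-numbered offers are used for estimation, and odd-numbered offers for selection. A *pool* is a pair $(s,k)$, where $s\in\{2^z:z\in\mathbb Z\}$ and $k$ is a positive integer. For each pool let
$$v=ks^2,\qquad m=\#\{j\text{ even}:v_j\le v\},\qquad \nu=1000k^6.$$
The pool is *usable* if $m\ge8\nu$. For a usable pool, degrade $X_2,X_4,\dots,X_{2m}$ to variance $v$ and sort the results as $\xi_1\ge\dots\ge\xi_m$. Define the mean excess and the score
$$\hat\gamma=\frac1{\nu-1}\sum_{l<\nu}(\xi_l-\xi_\nu),\qquad L=\xi_\nu-\frac v{\hat\gamma}-\frac{\hat\gamma^2}s .$$

1. Let $J$ be the infimum of $\max(s,\hat\gamma^2/s)$ over usable pools. Let $\hat s$ be the least power of two with $\hat s\ge J$.
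2. Among usable pools with $s=\hat s$, take one with the largest score.
3. For that pool, degrade $X_1,X_3,\dots,X_{2m-1}$ to variance $v$, and select the offer with the largest result.

If no pool is usable, or if $J=0$, select offer 1. Otherwise step 2 has a pool to take, because increasing $s$ preserves usability.

### 4.2. The full rule

The pool rule discards half the offers. This is too costly when most estimates are almost exact, so the full rule first tests for that case.

If $n<4000$, select the largest estimate. Otherwise let $\bar m=\lfloor n/4\rfloor$, $H=\{2,4,\dots,2\bar m\}$ and $\bar\sigma=\sigma_{2\bar m}$. Degrade the estimates in $H$ to variance $\bar\sigma^2$, sort them as $\xi_1\ge\dots\ge\xi_{\bar m}$, and compute
$$\hat h=\frac1{20}\min_{500\le l\le\bar m/2}(\xi_l-\xi_{2l}).$$
If $\hat h\ge\bar\sigma$, *admit* the offers with $\sigma_j\le\hat h$ and select the largest admitted $X_j$. If $\hat h<\bar\sigma$, use the pool rule. This is the rule of Theorem 3.1.

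## 5. Two limits

Tuning a standard-error correction does not give Theorem 3.1(a), and some restriction on the value distribution is necessary.

**Theorem 5.1.** *(a) For exponential values and all large $n$, there are error variances for which every rule $\arg\max_j(X_j-\kappa\sigma_j)$, $\kappa\in\mathbb R$, has loss at least $c\log n$ times the Bayes loss. Here $c>0$ is universal.*

*(b) For $n=2$ and $(\sigma_1,\sigma_2)=(0,1)$, no prior-free rule has loss within a finite factor of the Bayes loss for all two-point value distributions.*

The proof is in Appendix E.

## 6. Conclusion

For i.i.d. log-concave values and normal errors of known variance, not knowing the value distribution multiplies the revenue loss by at most a constant. The estimates in a single auction are enough to achieve this.

Several questions remain. We do not know whether the logarithm in Theorem 3.1(b) is necessary. A practical rule would need much smaller constants. It would also be useful to treat monotone hazard rate distributions, second-price payments and several ad slots.

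## Appendix A. Proofs of Theorems 3.1 and 3.2

### A.1. Notation and standard facts

The letters $C$ and $c$ denote positive universal constants. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both inequalities hold. Constants in bounds on an $L^p$ norm $\|\cdot\|_p$ may depend on $p$.

An estimate with error variance $v\ge0$ has a log-concave density $f_v$. Let $\bar F_v$ be its upper tail, and let $x_v(q)$ be the point with upper tail $q$. Define
$$w_v(x)=\bar F_v(x)/f_v(x),\qquad w_v[q]=w_v(x_v(q)).$$
Let $M_v(x)$ and $d_v(x)$ be the posterior mean and standard deviation of the value given the estimate $x$. Thus $M_0(x)=x$ and $d_0=0$. We omit $v$ when it is fixed. We use four standard facts.

- **(F1)** A log-concave variable $Y$ with standard deviation $d$ has probability at least $1/e$ on each side of its mean. Its density is at most $1/d$, and $Ee^{c|Y-EY|/d}\le2$ (Lovász and Vempala, 2007). So each of $Y\ge EY+d/10$ and $Y\le EY-d/10$ has probability at least $1/4$.
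- **(F2)** The function $w$ is nonincreasing, $-f'/f\le1/w$, and $\bar F(y)\le\bar F(x)e^{-(y-x)/w(x)}$ for all $y$. The excess over $x$, given that it is positive, has mean $\gamma(x)\le w(x)$ and $p$th moment at most $p!\,\gamma(x)^p$ (Barlow and Proschan, 1965).
- **(F3)** The function $q\mapsto f(x(q))$ is concave. The ratio of $w[1/2]$ to the standard deviation of $f$ lies in $[1/\sqrt2,\sqrt3]$ (Bobkov, 1999).
- **(F4)** For $v>0$, the posterior is log-concave and stochastically increasing in $x$. With $\psi=-f'/f$, Tweedie's formula gives $M=x-v\psi$ and $M'=d^2/v=1-v\psi'$. So $M$ is increasing and 1-Lipschitz, $d^2\le v$, and $0\le\psi'\le1/v$. The range of $M$ is the interior of the support of $f_0$.

For $q\le q'$, concavity gives $f(x(q'))\ge(1-q')f(x(q))$. Together with $x(q)-x(q')=\int_q^{q'}w[p]\,dp/p$, this yields
$$w[q]\le w[q']\le\frac{q'}{q(1-q')}\,w[q],\tag{1}$$
$$w[q]\log\frac{q'}q\le x(q)-x(q')\le\min\Big\{w[q']\log\frac{q'}q,\ \frac{w[q]}q\log\frac1{1-q'}\Big\}.\tag{2}$$
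Above the median, $f'/f\le f/(1-\bar F)\le1/w$. Since $w'=-1-wf'/f$, the function $w$ is 2-Lipschitz there.

Let $\mu^*=\max_j\mu_j$, and define
$$T=x_0(1/n),\qquad h=w_0[1/n],\qquad R=r^*-r_B+h,\qquad \eta=\frac1n\sum_j\min(h,v_j/h).$$
Then $\eta\le h\lesssim\tau\lesssim nh$. Lemma D.1(i) gives $\|\mu^*-T\|_2\lesssim h$.

### A.2. The main argument

Let $V$ be the conditional expected revenue of the pool rule, given the even-numbered offers and the noise added to them. If a pool is chosen, $V$ is the mean of $M_v$ at the maximum of $m$ fresh draws from $f_v$. Since $M_v$ is increasing, $V\ge\bar\mu$ in every case.

The following three lemmas are proved in Appendices B and C. Appendix D contains supporting lemmas that use only Section A.1's standard facts.

**Lemma A.1.** $\|(r_B-V)^+\|_2\lesssim Q$, *where* $Q=\min\{R,\ \tau\log(2+(r_B-\bar\mu)/\tau)\}$.

**Lemma A.2.** *Let $o$ be the offer selected by the full rule. If $n<4000$, then $E[\mu^*-\mu_o]\lesssim\eta$. Otherwise $E[(\mu^*-\mu_o)\mathbf 1\{\hat h\ge\bar\sigma\}]\lesssim\eta$, and $\Pr\{\hat h\le\delta h\}\lesssim\delta^{250}$ for all $\delta>0$.*

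**Lemma A.3.** $\eta\lesssim r^*-r_B$.

**Proof of Theorem 3.1.** For $n<4000$, both parts follow from Lemmas A.2 and A.3 and $\eta\lesssim\tau$.

Otherwise let $\mathcal E=\{\hat h<\bar\sigma\}$. This event depends only on the even-numbered offers and their added noise. So the expected loss on $\mathcal E$ is $E[(\mu^*-V)\mathbf 1_{\mathcal E}]$. Write
$$\mu^*-V=(\mu^*-r^*)+(r^*-r_B)+(r_B-V).$$
Cauchy–Schwarz and Lemmas A.1 and A.2 give
$$r_B-\hat r\lesssim\eta+\Pr\{\mathcal E\}^{1/2}(h+Q).$$
Part (b) follows from $\eta\le h\lesssim\tau$.

At least half the offers have $\sigma_j\ge\bar\sigma$. So Lemma A.2 gives
$$\Pr\{\mathcal E\}^{1/2}h\lesssim\min(h,\bar\sigma^2/h)\le2\eta.$$
Since $Q\le r^*-r_B+h$, we get $r_B-\hat r\lesssim\eta+r^*-r_B$. Lemma A.3 now gives (a). ∎

**Proof of Theorem 3.2.** For nonnegative values, (F2) gives $\tau\le\bar\mu$. Let $z=r_B/\bar\mu\ge1$. The function $\tau\mapsto\tau\log(2+r_B/\tau)$ is increasing. So Lemma A.1 and $V\ge\bar\mu$ give
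$$EV/r_B\ge\max\{1/z,\ 1-C\log(2+z)/z\}.$$
Both claims follow. ∎

## Appendix B. Proof of Lemma A.1

### B.1. The level reached by the Bayes rule

Let $M^j=E[\mu_j\mid X_j]$. Let $t$ be the least number with $t\ge x_0(1/40)$ and $\sum_j\Pr\{M^j>t\}\le1$. By Lemma D.3(i), $t$ is interior to the support of $f_0$. Define $z_j$ by $M_{v_j}(z_j)=t$, and put
$$\pi_j=\bar F_{v_j}(z_j),\qquad \rho_j=d_{v_j}(z_j),\qquad p=\bar F_0(t),\qquad \omega=w_0(t),$$
$$S=\min\{R,\ r_B-\bar\mu+\tau\},\qquad \Lambda=\log(2+S/\omega).$$
Lemma D.3 gives $\pi_j\le ep<1/14$ and $w_{v_j}(z_j)\asymp\omega$.

**Lemma B.1.**

*(i) $r_B\le t+C\omega$ and $\omega\lesssim\min(\tau,R)$.*

*(ii) $w_v[1/m]\gtrsim\omega$ whenever $2\le m\le n$ and $v\ge v_m$.*

*(iii) Either $t-\bar\mu\lesssim\omega$, or some offer $i$ has $\rho_i\lesssim S$ and $i\pi_i(1+\sigma_i/\omega)^4\gtrsim1$.*

**Proof.** (i) By (F2) and (F4),
$$\sum_jE(M^j-t)^+\le\sum_jE(X_j-z_j)^+\le\sum_j\pi_jw_{v_j}(z_j)\lesssim\omega.\tag{3}$$
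So $r_B\le t+C\omega$. Also $\omega\le w_0[1/2]\lesssim\tau$.

The event $A=\{\max_jM^j\le t\}$ has probability $\prod_j(1-\pi_j)\ge e^{-2}$. Since $E[\mu^*\mid X]\ge\max_jM^j$,
$$r^*-r_B\ge E[(\mu^*-t)\mathbf 1_A]\ge(T-t)\Pr\{A\}-Ch.$$
Thus $(T-t)^+\lesssim R$, and $\omega\le h+2(T-t)^+\lesssim R$.

(ii) Suppose $w_v[1/m]\le\delta\omega$ for a small $\delta$. Let $q=\min(1/2,\delta^{-1/2}/m)$. By (1), $w_v[q]\le2\sqrt\delta\,\omega$. Since $w_v[1/2]\gtrsim\tau\gtrsim\omega$, we must have $q=\delta^{-1/2}/m$.

Let $t'=M_v(x_v(q))$. Lemma D.3(i) gives $w_0(t')\le2e\sqrt\delta\,\omega\le\omega/2$. The Lipschitz bound on $w_0$ then gives $t'\ge t+\omega/4$. For $j\le m$, the estimate $X_j$ can be degraded to variance $v$. So Jensen's inequality gives $E(M^j-t)^+\ge q\omega/4$. Summing over $j\le m$ and using (3), we get $\delta^{-1/2}\lesssim1$.

(iii) If $t=x_0(1/40)$, then $t-\bar\mu\lesssim\tau\lesssim\omega$. Otherwise $\sum_j\pi_j=1$. By (F1) and the monotonicity of the posterior,
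$$\Pr\{\mu_j\ge t+\rho_j/10\}\ge\pi_j/4,\qquad \Pr\{\mu_j\le t-\rho_j/10\}\ge(1-\pi_j)/4.$$
The second inequality and Chebyshev's inequality give $\rho_j\lesssim t-\bar\mu+\tau$. Here $t\ge\bar\mu$ by (F1), and
$$r_B-\bar\mu\ge E[(t-M^1)\mathbf 1_{A^c}]\ge(1-1/e)(t-\bar\mu)-\tau.$$
So $\rho_j\lesssim r_B-\bar\mu+\tau$ for every $j$.

The first inequality and (F2) give $\pi_j\le(4/n)e^{(T-t-\rho_j/10)/h}$. For a large constant $C_1$, the offers with $\rho_j>C_1R$ therefore have $\sum\pi_j\le1/2$. The set $I$ of remaining offers has $\rho_j\lesssim S$ and $\sum_I\pi_j\ge1/2$.

Put $a_j=\sigma_j/\omega$. By (F2) and (F4), $z_j\le t+Cv_j/\omega$. Hence $\pi_j\ge p\Pr\{\varepsilon_j\ge Cv_j/\omega\}$, which gives $\log(p/\pi_j)\lesssim(1+a_j)^2$.

Suppose $j\pi_j(1+a_j)^4\le\delta\le1$ for all $j\in I$. Then $\pi_j\le1/j$, so $\log(jp)\lesssim(1+a_j)^2$. It follows that
$$\frac12\le\sum_{j\in I}\pi_j\lesssim\sum_{j\ge1}\min\Big\{p,\ \frac{\delta}{j(1+\log^+(jp))^2}\Big\}\lesssim\delta\log(e/\delta).$$
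So $\delta\gtrsim1$. ∎

The function $\omega\mapsto\omega\log(2+S/\omega)$ is increasing. So part (i) gives $\omega\Lambda\lesssim Q$, and it remains to prove
$$\|(t-V)^+\|_2\lesssim\omega\Lambda.\tag{4}$$
In the next two subsections, fix a power of two $s$ and put $K=\max(s/\omega,\omega/s)$.

### B.2. No score is much too high

Let $L_k$ be the score of a usable pool $(s,k)$. Let $V_k$ be the revenue from using that pool in step 3. We show that
$$\big\|\max_k(L_k-V_k)^+\big\|_4\lesssim K^2\omega.\tag{5}$$

Given $\xi_\nu$, the $\nu-1$ excesses over it, in random order, are i.i.d. copies of a variable $D$ with mean $\gamma=\gamma(\xi_\nu)$. Integration by parts gives $E[D\psi(\xi_\nu+D)\mid\xi_\nu]=1$. Using $0\le\psi'\le1/v$ and the second moment bound in (F2),
$$\gamma\psi(\xi_\nu)\le1\le\gamma\psi(\xi_\nu)+2\gamma^2/v.$$
Put $\zeta_k=v|1/\hat\gamma-1/\gamma|$. Tweedie's formula gives
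$$M_v(\xi_\nu)-2\gamma-\zeta_k\le\xi_\nu-v/\hat\gamma\le M_v(\xi_\nu)+\zeta_k.\tag{6}$$

We have $\hat\gamma\ge(\xi_{\nu/2}-\xi_\nu)/2$. So Lemma D.1(ii) gives
$$\Pr\{\hat\gamma\le\delta w_v[1/m]\}\le(C\delta)^{\nu/4}.\tag{7}$$
With Lemma B.1(ii), this implies $\|1/\hat\gamma\|_8\lesssim1/\omega$. The moment bounds in (F2), applied conditionally to an i.i.d. average, give $\|\hat\gamma/\gamma-1\|_8\lesssim\nu^{-1/2}$. Therefore
$$\|\zeta_k\|_4\lesssim\frac v{\omega\sqrt\nu}\le\frac{s^2}{k^2\omega}.\tag{8}$$

Lemma D.1(i) gives $V_k\ge M_v(x_v(1/m))-Cw_v[1/m]$. Put $U=\bar F_v(\xi_\nu)$. By (2), $M_v(\xi_\nu)-V_k\le\hat\gamma Y_k$, where
$$Y_k=\frac{w_v[1/m]}{\hat\gamma}\Big(C+\log^+\frac1{mU}\Big).$$
Since $\Pr\{mU\le\delta\}\le\delta^\nu$, (7) gives $\Pr\{Y_k\ge y\}\le(C/y)^{125k^6}$. A union bound then gives $\|\max_kY_k^2\|_4\lesssim1$. Finally, (6) gives
$$L_k-V_k\le\zeta_k+\hat\gamma Y_k-\hat\gamma^2/s\le\zeta_k+sY_k^2/4.$$
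Summing (8) over $k$ proves (5).

### B.3. Some score is high

We show that at least one of the following holds.

- **(α)** $t-\bar\mu\lesssim K^{12}\omega\Lambda$.
- **(β)** Some usable pool $(s,k)$ has $\|\hat\gamma\|_{500}\lesssim K^{12}\omega$ and $\|(t-L_k)^+\|_4\lesssim K^{25}\omega\Lambda$.

The first alternative of Lemma B.1(iii) gives (α). Otherwise take its offer $i$, and put
$$a=\sigma_i/\omega,\qquad k=\lfloor v_i/s^2\rfloor+1,\qquad q=3\nu/i.$$
Then $0<v-v_i\le s^2$ and $m\ge\lfloor i/2\rfloor$. Also $k\le K^2(1+a)^2$, so $q\lesssim K^{12}(1+a)^{16}\pi_i$. Apply Lemma D.4 from the point $z_i$ to the point $y=x_{v_i}(\min(4q,1/2))$:
$$w_{v_i}(y)\lesssim K^{12}\omega,\qquad M_{v_i}(y)\ge t-CK^{12}\omega\Lambda.$$

If $4q>1/2$, then $y$ is the median. In that case $\tau\lesssim w_{v_i}(y)$ and $M_{v_i}(y)\le E[\mu_i\mid X_i\ge y]\le\bar\mu+2\tau$. This gives (α).

Otherwise $m\ge i/3\ge8\nu$. So the pool is usable and $\nu/m\le q$. Lemma B.1(ii) gives $w_{v_i}[q]\ge w_{v_i}[1/i]\gtrsim\omega$. Put $x=x_v(\nu/m)$. Lemma D.2 and monotonicity give
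$$w_v(x)\lesssim K^{12}\omega,\qquad M_v(x)\ge t-CK^{12}\omega\Lambda.$$

By Lemma D.1(i), $\|\xi_\nu-x\|_{500}\lesssim K^{12}\omega$. The map $y\mapsto y+\gamma(y)$ is nondecreasing, so (F2) gives $\gamma(\xi_\nu)\le w_v(x)+|\xi_\nu-x|$. Hence $\gamma$ has $L^{500}$ norm $\lesssim K^{12}\omega$, and by (F2) so does $\hat\gamma$. By (6),
$$L_k\ge M_v(x)-|\xi_\nu-x|-2\gamma-\zeta_k-\hat\gamma^2/s.$$
This gives (β).

### B.4. The selected scale

Let $s_0$ be the power of two in $[\omega,2\omega)$. If (α) holds at $s_0$, then (4) follows from $V\ge\bar\mu$. This covers the case of no usable pools.

Otherwise (β) holds at $s_0$, so $\|J\|_{250}\lesssim\omega$. By Markov's inequality, $\Pr\{\hat s=s\}\lesssim K^{-250}$ for $s\ge\omega$.

Now let $s<\omega$. The event $J\le s$ requires a usable pool $(s',k)$ with $s'\le s$ and $\hat\gamma\le\sqrt{2ss'}$. By (7) and Lemma B.1(ii), its probability is at most
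$$\min\Big\{1,\ \sum_{s'\le s}\sum_{k\ge1}\big(C\sqrt{ss'}/\omega\big)^{250k^6}\Big\}\lesssim K^{-250}.$$
In particular, $J>0$ almost surely.

On the event $\hat s=s$, the quantity $(t-V)^+$ is bounded by a variable with $L^4$ norm $\lesssim K^{25}\omega\Lambda$. In case (α) this follows from $V\ge\bar\mu$. In case (β) it follows from (5), because step 2 maximizes the score. By Cauchy–Schwarz,
$$\|(t-V)^+\|_2^2\lesssim(\omega\Lambda)^2\sum_sK^{50}K^{-125}\lesssim(\omega\Lambda)^2.$$
This proves (4) and Lemma A.1. ∎

## Appendix C. Proofs of Lemmas A.2 and A.3

Define
$$y_j=\max_{l\ne j}\mu_l,\qquad Z_j=2|\varepsilon_j|\,\mathbf 1\{|\mu_j-y_j|\le2|\varepsilon_j|\},\qquad \Omega=\mu^*-\min_j\mu_j.$$
Then $\|\bar F_0(y_j)\|_2\lesssim1/n$ and $\|\Omega\|_2\le2\sqrt n\,\tau\lesssim n^{3/2}h$.

**Proof of Lemma A.2.**

*Step 1: the sources of loss.* Suppose $o$ has the largest estimate among the admitted offers. Let $b$ be the offer with the largest value, and suppose $D=\mu_b-\mu_o>0$.

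If $\varepsilon_o\ge D/2$, then $D\le Z_o$. Otherwise $X_o<\mu_b-D/2$. If $b$ is admitted, this forces $-\varepsilon_b>D/2\ge(\mu_b-y_b)/2$, so $D\le Z_b$.

For $n<4000$, all offers are admitted, so $D\le\sum_j\min(Z_j,\Omega)$. Here $h\asymp\tau$, $EZ_j\lesssim v_j/\tau$ by (F1), and $E\Omega\lesssim\tau$. This proves the first claim.

Now let $n\ge4000$. Let $b'$ be the offer with the largest value in $H$, and put $W=2(\mu_b-\mu_{b'})+2|\varepsilon_{b'}|$. When $\hat h\ge\bar\sigma$, offer $b'$ is admitted, so $X_o<\mu_b-D/2$ implies $D\le W$. With $u_j=\max(\sigma_j,\bar\sigma)$, we obtain
$$D\,\mathbf 1\{\hat h\ge\bar\sigma\}\le\sum_j\min(Z_j,\Omega)\mathbf 1\{\hat h\ge u_j\}+\sum_{j\notin H}\min(W,\Omega)\mathbf 1\{b=j,\ \bar\sigma\le\hat h<\sigma_j\}.\tag{9}$$
We will bound the expectation of the $j$th term of each sum by $C\min(h,v_j/h)/n$.

*Step 2: the lower tail of $\hat h$.* Since $e\bar m\le n$, Lemma D.3(i) gives $w_{\bar\sigma^2}[1/\bar m]\ge h/e$. Summing Lemma D.1(ii) over $l\ge500$ gives $\Pr\{\hat h\le\delta h\}\lesssim\delta^{250}$.

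*Step 3: the upper tail of $\hat h$.* For $u\ge\bar\sigma$, put $\sigma=\max(u,h)$. Let $q$ be the least number in $[1/n,1/2]$ with $w_0[q]=\sigma$. If there is none, put $q=1/2$ and call $u$ *extreme*. Let $N=nq$. If $u$ is not extreme, (1) gives $\sigma\le2Nh$.

We claim that for each $j$ there is an event $A_j\supseteq\{\hat h\ge u\}$, determined by the other offers and their added noise, with
$$\Pr\{A_j\}\lesssim e^{-cN}.\tag{10}$$
For $N$ below a large constant, take the whole space. Otherwise $\sigma=u$, and we first check that $w_{\bar\sigma^2}[q/4]\le10\sigma$. If $u$ is not extreme, this follows from Lemma D.2, since $w_0[q/4]\ge\sigma/8$. If $u$ is extreme, (F3) gives $\tau\le\sqrt2\sigma$ and then $w_{\bar\sigma^2}[1/2]\le3\sigma$.

Put $l=\lfloor\bar mq/16\rfloor\ge500$. Delete offer $j$ from the sample if it is present, and call the remaining order statistics $\xi'$. Then $\xi_l-\xi_{2l}\le\xi'_{l-1}-\xi'_{2l}$. By Chernoff bounds, outside an event $A_j$ satisfying (10), both $\xi'_{l-1}$ and $\xi'_{2l}$ have upper tail probabilities in $[q/20,q/5]$. By (2), their difference is then at most $10\sigma\log4<20\sigma$. So $\hat h<u$ outside $A_j$, as claimed.

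For extreme $u$, it follows that
$$E[\Omega\,\mathbf 1\{\hat h\ge u\}]\lesssim n^{3/2}he^{-cn}\lesssim h/n.\tag{11}$$

*Step 4: the first sum in (9).* Use Step 3 with $u=u_j$. By (F2) below $T$ and (F3) above $T$,
$$f_0(x)\le(2/h)\max(1/n,\bar F_0(x)).$$
For $z\ge0$ we also have $\bar F_0(y-z)\le2\max(q,\bar F_0(y))e^{z/\sigma}$. This is trivial if $q=1/2$. Otherwise it holds because the hazard rate below $x_0(q)$ is at most $1/\sigma$. Integrate over $\mu_j$ and then over $\varepsilon_j$, using $\sigma_j\le\sigma$:
$$E[Z_j\mid\text{the other offers}]\lesssim(v_j/h)\max(q,\bar F_0(y_j)).\tag{12}$$
By Cauchy–Schwarz and (10),
$$E[Z_j\mathbf 1_{A_j}]\lesssim\frac{v_j}{nh}Ne^{-cN}.$$
This suffices if $\sigma_j\le h$. It also suffices if $u_j$ is not extreme, since then $v_j\le4N^2h^2$. In the remaining case, use (11).

*Step 5: the second sum in (9).* Lemma D.1(i), (1) and (2) give $\|\mu_b-\mu_{b'}\|_2\lesssim h$. By symmetry of the values outside $H$,
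$$E[W^2\mathbf 1\{b=j\}]\lesssim(h+\bar\sigma)^2/n.$$
The event $B_j=\{\bar\sigma\le\hat h<\sigma_j\}$ does not involve offer $j$. So
$$\Pr\{b=j,\ B_j\}=E[\bar F_0(y_j)\mathbf 1_{B_j}]\lesssim\Pr\{B_j\}^{1/2}/n.$$
The $j$th term therefore has expectation $\lesssim(h+\bar\sigma)\Pr\{B_j\}^{1/4}/n$.

If $\bar\sigma\le h$, Step 2 gives the required bound. If $\bar\sigma>h$, the term vanishes unless $\sigma_j>h$, and we use Step 3 with $u=\bar\sigma$. For non-extreme $u$, the bound is $C(h/n)Ne^{-cN}\lesssim h/n$. For extreme $u$, use (11). ∎

**Proof of Lemma A.3.** For any rule, with selected offer $o$,
$$2(\mu^*-\mu_o)\ge\sum_j\big[(\mu_j-y_j)^+\mathbf 1\{o\ne j\}+(y_j-\mu_j)^+\mathbf 1\{o=j\}\big].$$
Fix $j$, and condition on the values and estimates of the other offers. With probability at least $c$, we have $\bar F_0(y_j)\in[1/(2n),1/n]$. By (F3), $f_0(x_0(q))\asymp1/(nh)$ for $q\in[1/(4n),3/(2n)]$. So on this event, $f_0\gtrsim1/(nh)$ within distance $ch$ of $y_j$.

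For $0<z\le c\min(h,\sigma_j)$, the laws $\mathcal N(y_j\pm z,v_j)$ have total variation distance at most $1-c$. So the probability of rejecting $j$ when $\mu_j=y_j+z$, plus the probability of selecting it when $\mu_j=y_j-z$, is at least $c$. Integrating over $z$, the $j$th term has expectation $\gtrsim\min(h,\sigma_j)^2/(nh)$. Sum over $j$. ∎

## Appendix D. Lemmas on log-concave tails

**Lemma D.1.** *Let $\xi_1\ge\dots\ge\xi_m$ be the order statistics of an i.i.d. log-concave sample, and let $1\le l\le m/2$. Then*

*(i) $\|\xi_l-x(l/m)\|_p\lesssim w[l/m]$ for each fixed $p$;*

*(ii) $\Pr\{\xi_l-\xi_{2l}\le\delta w[1/m]\}\le(C\delta)^{l/2}$ for all $\delta>0$.*

**Proof.** Put $U_l=\bar F(\xi_l)$, so that $\Pr\{mU_l\le y\}\le y^l/l!$. Let $E_1,E_2,\dots$ be independent standard exponentials.

(i) The variable $-\log(1-U_l)$ has the law of $\sum_{j\le l}E_j/(m-j+1)$, whose norm is $\lesssim l/m$. The variable $\log^+(l/(mU_l))$ has bounded norm. Apply the two upper bounds in (2).

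(ii) Assume $\delta<1$. By (1) and (2),
$$\xi_l-\xi_{2l}\ge w[1/m]\min(1,mU_l/2)\log(U_{2l}/U_l).$$
The logarithm has the law of $\sum_{j=l}^{2l-1}E_j/j$. It is at most $\sqrt\delta$ with probability at most $(2l\sqrt\delta)^l/l!\le(2e\sqrt\delta)^l$. Also $\Pr\{mU_l\le2\sqrt\delta\}\le(2\sqrt\delta)^l$. ∎

The next lemma bounds the cost of added noise.

**Lemma D.2.** *Let $v'=v+\delta$ with $v,\delta\ge0$, and let $q\le1/8$. Then*
$$w_{v'}[q]\le2w_v[4q]+\frac\delta{w_v[q]},\qquad M_{v'}(x_{v'}(q))\ge M_v(x_v(2q))-\frac\delta{w_v[q]}-\sqrt\delta.$$

**Proof.** Assume $\delta>0$. Since $\bar F_{v'}\ge\bar F_v/2$, we have $x_{v'}(q)\ge x_v(2q)$ and $x_{v'}(2q)\ge x_v(4q)$. Averaging the exponential bound in (F2) over the added noise gives $x_{v'}(q)\le x_v(q)+\delta/(2w_v[q])$. By (2),
$$w_{v'}[q]\log2\le x_{v'}(q)-x_{v'}(2q)\le w_v[4q]\log4+\frac\delta{2w_v[q]}.$$
This proves the first claim.

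Let $X'$ be obtained by degrading $X$ from variance $v$ to $v'$, and put $y=x_v(2q)$. Then
$$M_{v'}(y)=E[M_v(X)\mid X'=y]\ge M_v(y)-E[(y-X)^+\mid X'=y].$$
The conditional density of $y-X$ at $z>0$ is proportional to $f_v(y-z)e^{-z^2/(2\delta)}$. By (F2), $f_v(y-z)e^{-z/w_v[q]}$ is nonincreasing in $z$. So $(y-X)^+$ is stochastically below a $\mathcal N(\delta/w_v[q],\delta)$ variable conditioned to be positive. That variable has mean at most $\delta/w_v[q]+\sqrt\delta$. Since $x_{v'}(q)\ge y$, the second claim follows. ∎

The next lemma says that estimates of equal worth have comparable tail scales, whatever their noise levels.

**Lemma D.3.** *Let $t=M_v(x)$, $p=\bar F_0(t)$ and $\omega=w_0(t)$. Then*

*(i) $\bar F_v(x)\le ep$ and $w_v(x)\ge\omega/e$;*

*(ii) $w_v(x)\lesssim\omega$ if $p\le1/40$.*

**Proof.** The case $v=0$ is immediate, so let $v>0$.

(i) Given any estimate above $x$, the value exceeds $t$ with probability at least $1/e$. This gives the first claim. With $\varphi_v$ the error density,
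$$\bar F_v(x)=\int\bar F_0(a)\varphi_v(x-a)\,da\ge f_v(x)\,E[w_0(\mu)\mid X=x].$$
By (F1) and (F2), the last expectation is at least $\omega/e$.

(ii) If $\sqrt v\le80\omega$, then part (i), Lemma D.2 and (1) give
$$w_v(x)\le w_v[ep]\le2w_0[4ep]+v/\omega\lesssim\omega.$$

Suppose instead that both $\sqrt v$ and $w_v(x)$ exceed $80\omega$. Put $t'=x_0(20p)$, so that $t-t'\le40\omega$ by (2). For $a\ge t'$, the slope of the log-likelihood is
$$\frac{x-a}v\le\psi(x)+\frac{40\omega}v\le\frac1{w_v(x)}+\frac{40\omega}v\le\lambda,\qquad\text{where }\lambda=\frac1{40\omega}.$$
A likelihood ratio comparison on $[t',\infty)$ and (F2) give
$$\Pr\{\mu\ge t\mid X=x\}\le\frac{\int_t^\infty f_0(a)e^{\lambda(a-t)}da}{\int_{t'}^\infty f_0(a)e^{\lambda(a-t)}da}\le\frac{p/(1-\lambda\omega)}{20p/e}<\frac1e.$$
This contradicts (F1). ∎

The last lemma shows that when the noise is large, going down many ranks costs little.

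**Lemma D.4.** *Fix $v\ge0$. Let $x$ and $y$ be at least the median of $f_v$, and put $w=w(x)$ and $a=\sqrt v/w$. If $\bar F(y)\le B(1+a)^{16}\bar F(x)$ with $B\ge1$, then*
$$w(y)\lesssim Bw,\qquad M(y)\ge M(x)-Cw\big(B+\log(1+d(x)/w)\big).$$

**Proof.** If $a$ is below a large constant, both claims follow from (1), (2) and the Lipschitz bound on $M$. Otherwise put $\Delta=32w\log(1+a)$. We may assume that $\Delta/\sqrt v$ is below any fixed small constant.

The function $\log\bar F(z)+z^2/(2v)$ is convex, because $\bar F=\bar F_0*\varphi_v$. So the hazard rate has derivative at most $1/v$, and it is at least $1/(2w)$ on $[x-\Delta,x]$. Hence
$$w(x-\Delta)\le2w,\qquad \bar F(x-\Delta)\ge(1+a)^{16}\bar F(x).$$

The posterior at $x-\Delta$ is the posterior at $x$ tilted by $e^{-\theta\mu}$, where $\theta=\Delta/v$. Write $d=d(x)$ and $Y=\mu-M(x)$. Then $\theta d\le\Delta/\sqrt v$ is small. Taking expectations under the posterior at $x$, and using $Ee^{-\theta Y}\ge1$ and (F1),
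$$M(x)-M(x-\Delta)\le\theta E\big[Y^2e^{\theta|Y|}\big]\lesssim\frac{d^2}v\,w\log(1+a)\le w\log(1+d/w).$$
The last step uses $d\le\sqrt v$ and the concavity of the logarithm.

If $y\ge x-\Delta$, monotonicity finishes the proof. Otherwise $\bar F(y)\le B\bar F(x-\Delta)$, and we apply (1) and (2) between $x-\Delta$ and $y$. ∎

## Appendix E. Proof of Theorem 5.1

(a) Let the values be standard exponential, so that $h=1$. Give $\lfloor n/2\rfloor$ offers exact estimates. Give the last offer $\sigma_n=n$, and give the others $\sigma_j=n^{-1/2}$.

Ignoring the last offer lowers the expected maximum by $1/n$. Selecting the largest remaining estimate loses a further $O(1/n)$, by Step 1 of Appendix C and (12) with $\sigma=h$. So $r^*-r_B\lesssim1/n$.

Put $\kappa_0=\sqrt{\log n}$. First let $\kappa\le\kappa_0$. The last offer wins whenever $\varepsilon_n>n(\kappa_0+1)$ and all other estimates are below $n$. For large $n$, with probability $\gtrsim n^{-2/3}$, this happens together with $\mu^*-\mu_n\ge1$. So the loss is $\gtrsim n^{-2/3}$.

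Now let $\kappa>\kappa_0$. The gap between the two largest values is standard exponential and independent of their identities. With probability $\gtrsim\kappa_0/\sqrt n$, the following all hold:

- the best offer has $\sigma_j=n^{-1/2}$ and a negative error;
- the second-best offer is exact;
- the gap lies between $\kappa_0/(2\sqrt n)$ and $\kappa_0/\sqrt n$.

The best offer then loses the auction. So the loss is $\gtrsim\kappa_0^2/n=(\log n)/n$.

(b) For a two-point distribution, the Bayes loss is zero: select offer 1 exactly when it has the high value. Zero loss for the uniform distribution on $\{0,1\}$ requires selecting offer 1 when $X_1=1$, for almost every $X_2$. Zero loss for the uniform distribution on $\{1,2\}$ requires selecting offer 2 on the same data. No rule does both. ∎

## References

Azizzadenesheli, K., Dang, T., Mehta, A., Psomas, A., Zhang, Q., 2023. Reward selection with noisy observations. arXiv:2307.05953.

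Barlow, R.E., Proschan, F., 1965. Mathematical Theory of Reliability. Wiley.

Bax, E., Kuratti, A., McAfee, P., Romero, J., 2012. Comparing predicted prices in auctions for online advertising. International Journal of Industrial Organization 30, 80–88.

Bobkov, S.G., 1999. Isoperimetric and analytic inequalities for log-concave probability measures. Annals of Probability 27, 1903–1921.

Coey, D., Hung, K., 2022. Empirical Bayes selection for value maximization. arXiv:2210.03905.

Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. Journal of the American Statistical Association 89, 1314–1328.

Efron, B., 2011. Tweedie's formula and selection bias. Journal of the American Statistical Association 106, 1602–1614.

Gu, J., Koenker, R., 2023. Invidious comparisons: ranking and selection as compound decisions. Econometrica 91, 1–41.

Hill, B.M., 1975. A simple general approach to inference about the tail of a distribution. Annals of Statistics 3, 1163–1174.

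Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms 30, 307–358.

Mahdian, M., Mao, J., Wang, K., 2022. Regret minimization with noisy observations. arXiv:2207.09435.

Robbins, H., 1956. An empirical Bayes approach to statistics. Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability 1, 157–163.

Samuel-Cahn, E., 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. Annals of Probability 12, 1213–1216.

Smith, J.E., Winkler, R.L., 2006. The optimizer's curse: skepticism and postdecision surprise in decision analysis. Management Science 52, 311–322.
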